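# On the optimal transformation of compound multinomial counts to log-ratio coordinates with normal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Isometric log-ratio (ilr) coordinates of counts are routinely analysed by normal-theory methods, although their sampling error depends on both the composition and the total count. We ask when some transformation turns a whole table of counts into the true ilr coordinates plus independent $\mathcal N(0,\tau^2)$ errors, up to a vanishing total variation distance. Let the table have $N\to\infty$ cells, each with conditional expected count at least $m$. We construct a randomised transformation that succeeds once $m$ exceeds a constant multiple of $\log N$. It allows any mixing distribution, any random total counts and any number of classes. Below a smaller multiple of $\log N$, every transformation fails for all $\tau\le N^{1/4}$. We then determine the smallest attainable variance. If the number of classes grows and $\log N\ll m=N^{o(1)}$, the optimal worst-case distance drops from one to zero at
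$$\tau^2=\frac{1+\varepsilon}{m},\qquad \varepsilon^3\sim\frac{144\,\log N}{\pi^2\,m\log(m/\log N)}.$$
If instead $m=N^a$, with $0<a<3/4$ and $3/(2a)$ not an integer, the critical value of $m\varepsilon^3$ is a zero of an explicit Hankel determinant.

## 1 Introduction

A composition is a vector of positive parts of which only the ratios matter. The isometric log-ratio (ilr) transformation represents it by orthonormal Euclidean coordinates, to which regression and other normal-theory methods can be applied (Aitchison, 1986; Egozcue et al., 2003). In microbiome studies the composition itself is not observed. The data are read counts whose total is set by the sequencing process (Gloor et al., 2017), and the class probabilities vary widely between individuals. The usual practice is to insert the observed proportions into the ilr transformation. The resulting sampling error is discrete and biased, and its distribution depends on the unknown composition and on the total count.

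With a fixed number of classes, these plug-in coordinates are asymptotically normal under multinomial sampling (Graffelman et al., 2015). Kartiosuo et al. (2024) gave conditions under which this extends to compound multinomial counts whose mixing distribution concentrates at a point. They conjectured that normality persists in high dimensions and under variable total counts, and they advised working at a less sparse taxonomic level when it fails.

Behind their work lies a question that does not refer to any particular transformation. How many counts are needed before an entire table can be replaced by its true ilr coordinates plus independent normal errors, and how small can those errors be? The aim of this paper is to answer that question. We optimise over all transformations and make no separate claim about the plug-in coordinates.

The closest quantitative results come from the comparison of experiments (Le Cam, 1964; Torgersen, 1991). For one multinomial vector with total $K$ and $J$ comparable probabilities, Carter (2002) and Ouimet (2021) bounded the Le Cam distance to the normal experiment with the same means and covariances. The better bound is of order $J/\sqrt K$, which is small only if the count per class is much larger than $J$. It is also known that inflating the target variance can make a reduction far more accurate. This was shown for two-point parameter sets by Brennan et al. (2018), and for Laplace, Erlang and uniform location families by Lou et al. (2024). We use the same principle for counts, and we find the exact amount of inflation that is needed.

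We make the following contributions:

- We give a randomised logarithm of every count above a chosen threshold, with an exact error representation that does not involve the mixing distribution or the total count (Section 2).
- We show that independent noise makes this error normal with exponential accuracy, and we solve the moment problem that governs the amount of noise (Section 3).
- We show that, for a table with $N$ cells, expected counts of order $\log N$ are sufficient for normal errors, and necessary when their standard deviation is at most $N^{1/4}$ (Sections 4.1 and 4.2).
- As the main result, we find the sharp threshold for the error variance over all transformations, when the number of classes grows and the minimal expected count lies between $\log N$ and $N^{3/4}$, apart from a sequence of exceptional powers of $N$. Our construction attains it (Section 4.3).

All proofs are given in the Appendix.

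## 2 An exact representation of compound multinomial counts

We consider $n$ samples and $J\ge2$ classes, and write $N=nJ$. Sample $i$ has total count $K_i$ and a probability vector $\Pi_i$ with positive entries. Given $(K,\Pi)=(K_i,\Pi_i)_{i\le n}$, the rows of the table are independent and
$$X_i\mid K,\Pi\sim\mathrm{Multinomial}(K_i,\Pi_i).\tag{1}$$
The joint distribution of $(K,\Pi)$ is arbitrary. In particular, the mixing distribution may be multimodal, and the total counts may depend on the compositions.

Fix an integer $r\ge1$. Given the counts, draw independently $S_i\sim\mathrm{Gamma}(K_i+1,1)$ for each sample, and $B_{ij}\sim\mathrm{Beta}(r,X_{ij}-r+1)$ for each cell with $X_{ij}\ge r$.

**Theorem 1.** *Under model (1), these variables can be constructed together with i.i.d. $\mathrm{Gamma}(r,1)$ variables $G_{ij}$, independent of $(K,\Pi)$, so that the following holds almost surely. We have $X_{ij}\ge r$ if and only if $\log\Pi_{ij}-\log G_{ij}>-\log S_i$, and in that case*
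$$-\log(S_iB_{ij})=\log\Pi_{ij}-\log G_{ij}.$$

The table thus yields the logarithms of the true probabilities with i.i.d. additive errors, censored at an observed limit. For $r=1$ the errors have the Gumbel distribution, and the censored cells are precisely the zeros. The limit $-\log S_i$ is not independent of the errors.

The proof combines two classical devices, inverse sampling (Haldane, 1945) and the Poisson embedding of urn schemes (Holst, 1986). Random draws are already used in compositional analysis of counts, for example the Dirichlet draws of Fernandes et al. (2013). The purpose of the present draws is to make the error distribution free of $(K,\Pi)$.

## 3 Normalising the error

Let $W_{ij}$ be independent copies of a variable $W$, and define
$$Y_{ij}=-\log(S_iB_{ij})+W_{ij}\qquad\text{when }X_{ij}\ge r.\tag{2}$$
We wish to choose $W$ so that $W-\log G$, with $G\sim\mathrm{Gamma}(r,1)$, is close to $\mathcal N(0,\tau^2)$. With $\psi$ denoting the digamma function, the ideal cumulants of $W$ are
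$$\psi(r),\qquad \tau^2-\psi'(r),\qquad (-1)^{j+1}\psi^{(j-1)}(r)\quad(j\ge3).\tag{3}$$
If the Hankel matrix of the corresponding moments up to order $2k$ is positive definite, Gauss quadrature gives a distribution on $k+1$ points with the first $2k+1$ of these cumulants. We call it the *quadrature noise of order $k$*. Matching normal moments by Gauss quadrature is a familiar technique (e.g. Wu and Verdú, 2010). The difficulty here is that the required moments need not belong to any distribution.

Let $\tau^2=(1+\varepsilon)/r$ with small $\varepsilon$, and put $s=r\varepsilon^3$. After standardisation and a change of sign, the cumulants (3) are approximately $0,1,s^{-1/2},0,0,\ldots$. No distribution has all of these cumulants (Marcinkiewicz, 1939), so we must find out how many can be matched. Define $\mu_j(s)$ by
$$\sum_{j\ge0}\mu_j(s)\frac{z^j}{j!}=\exp\Big(\frac{z^2}2+\frac{z^3}{6\sqrt s}\Big),$$
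and let $\mathbf H_k(s)=(\mu_{i+j}(s))_{0\le i,j\le k}$.

**Proposition 1.** *For $k\ge2$, the determinant of $\mathbf H_k(s)$ has a largest positive zero $s_k$. The matrix is positive definite for $s>s_k$ and is not positive semidefinite for $0<s<s_k$. Moreover,*
$$s_2=\frac12,\qquad s_3=1+\frac{\sqrt7}2,\qquad \lim_{k\to\infty}\frac{s_k}{k}=\frac{96}{\pi^2}.$$

The number of cumulants that can be matched therefore grows linearly in $r\varepsilon^3$. This leads to exponential accuracy.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For each integer $r\ge1$ and each $0<\varepsilon\le1$, put $\tau^2=(1+\varepsilon)/r$. There is a distribution of $W$, depending only on $r$ and $\varepsilon$, such that under every model (1) the variables (2) can be coupled with i.i.d. standard normal variables $Z_{ij}$, independent of $(K,\Pi)$, satisfying*
$$\mathrm P\big(Y_{ij}=\log\Pi_{ij}+\tau Z_{ij}\ \text{ whenever }X_{ij}\ge r\big)\ge1-C\sqrt N\,e^{-cr\varepsilon^3}.$$

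Theorem 2 places no restriction on sparsity, but it says nothing about the values in cells with fewer than $r$ reads.

## 4 Ilr coordinates and the limits to their normality

### 4.1 Coordinates with normal errors

Let $\mathbf V$ be any $J\times(J-1)$ contrast matrix, so that $\mathbf V^T\mathbf V=\mathbf I$, $\mathbf V^T1_J=0$ and $\mathrm{ilr}(\Pi_i)=\mathbf V^T\log\Pi_i$. We define the coordinates
$$\mathbf M_i=\mathbf V^TY_i\tag{4}$$
if all counts in sample $i$ are at least $r$, and set $\mathbf M_i=0$ otherwise. Let $\mathcal C$ denote any covariates or outcomes such that (1) also holds conditionally on $\mathcal C$.

**Corollary 1.** *Let $m\ge1$, $r=\lceil m/2\rceil$ and $\tau^2=2/r$, and choose $W$ as in Theorem 2. Let $\mathbf Z_i$ be i.i.d. $\mathcal N(0,\mathbf I)$ vectors independent of $(\mathcal C,K,\Pi)$. The total variation distance between the distributions of*
$$\big(\mathcal C,K,\Pi,(\mathbf M_i)_{i\le n}\big)\quad\text{and}\quad\big(\mathcal C,K,\Pi,(\mathrm{ilr}(\Pi_i)+\tau\mathbf Z_i)_{i\le n}\big)$$
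*is at most $\mathrm P(\min_{i,j}K_i\Pi_{ij}<m)+CNe^{-cm}$, with absolute constants $c,C>0$.*

Suppose, for example, that the vectors $\mathrm{ilr}(\Pi_i)$ follow a normal linear model with residual covariance $\boldsymbol\Sigma$. Up to the stated error, the $\mathbf M_i$ then follow the same model with covariance $\boldsymbol\Sigma+\tau^2\mathbf I$. Exact normal-theory tests keep their level to within that error, even when the total counts depend on the covariates or on the compositions. Under any other mixing distribution, sampling is reduced to classical normal measurement error with known variance.

### 4.2 The number of counts required

To assess optimality, we allow any randomised transformation $T$ of the whole table. It may pool samples and classes, and it may depend on $n,J,m$ and $\tau$. Define
$$\Delta=\Delta(n,J,m,\tau)=\inf_T\ \sup\ d_{\mathrm{TV}}\Big(T(X),\ \bigotimes_{i=1}^n\mathcal N\big(\mathrm{ilr}(\Pi_i),\tau^2\mathbf I\big)\Big),$$
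where the supremum is over all non-random $(K,\Pi)$ with $\min_{i,j}K_i\Pi_{ij}\ge m$. By conditioning, a bound on this supremum applies to every mixing distribution supported on that set. The quantity $\Delta$ is non-increasing in $\tau$, since normal noise can always be added.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold as $N\to\infty$, with any $n\ge1$ and $J\ge2$.*

*(i) If $m\ge C\log N$ and $\tau^2\ge4/m$, then $\Delta\to0$.*

*(ii) If $1\le m\le c\log N$ and $\tau\le N^{1/4}$, then $\Delta\to1$.*

### 4.3 The smallest attainable variance

At the uniform composition with $K_i=Jm$, the delta method gives the plug-in coordinates the covariance matrix $\mathbf I/m$. We therefore write $\tau^2=(1+\varepsilon)/m$ and regard $\varepsilon$ as the price of normality. The main theorem determines this price.

**Theorem 4.** *Let $N\to\infty$ and $m/\log N\to\infty$. Assume that*
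$$\gamma=\frac{3\log N}{2\log(m/\log N)}$$
*tends either to infinity or to a non-integer limit greater than 2. Put $k=\lfloor\gamma\rfloor$, fix $\lambda>0$, and let*
$$\tau^2=\frac{1+\varepsilon}{m},\qquad \varepsilon=\Big(\frac{\lambda s_k}{m}\Big)^{1/3}.$$

*(i) If $\lambda>1$, then $\Delta\to0$. This is achieved by the coordinates (4) with quadrature noise.*

*(ii) If $\lambda<1$ and $J\to\infty$, then $\Delta\to1$. For fixed $J\ge3$, the same holds if $\lambda<(J-2)^2/\{J(J-1)\}$.*

When $J\to\infty$ and $m=N^a$, the critical value of $m\varepsilon^3$ is thus a step function of $a$. It equals $1/2$ for $1/2<a<3/4$ and $1+\sqrt7/2$ for $3/8<a<1/2$. For smaller counts, Proposition 1 and the monotonicity of $\Delta$ give a closed form.

**Corollary 2.** *Let $J\to\infty$, $m/\log N\to\infty$ and $\log m/\log N\to0$. For fixed $\lambda>0$, let*
$$\tau^2=\frac1m\left\{1+\lambda\left(\frac{144\,\log N}{\pi^2\,m\log(m/\log N)}\right)^{1/3}\right\}.$$
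*Then $\Delta\to0$ if $\lambda>1$, and $\Delta\to1$ if $\lambda<1$.*

The converse starts from a known principle: if one natural exponential family reproduces another exactly, their base measures differ by a convolution factor (Ehm and Müller, 1983; Torgersen, 1991). We prove a quantitative version for the present problem. It extracts from any accurate transformation a positive measure that nearly solves the moment problem of Section 3. This is why the same constants $s_k$ appear in both directions.

## 5 Conclusion

Multinomial sampling need not be a source of non-normality, bias or dependence on sequencing depth in a log-ratio analysis. When the expected counts exceed a constant multiple of $\log N$, a simple randomised transformation removes all three, whatever the overdispersion. In the range of Theorem 4 and with many classes, no transformation does so with an asymptotically smaller variance inflation.

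These results give a criterion for choosing a taxonomic level, as far as the sampling error is concerned. The relevant quantity is the smallest expected count relative to the logarithm of the size of the table. The transformation deliberately preserves the distribution of the true compositions, so the normality of $\mathrm{ilr}(\Pi_i)$ remains an assumption about the population.

Several points remain open. We have not evaluated the absolute constants in Theorems 2 and 3, nor studied finite-sample performance by simulation. For fixed $J\ge3$, the critical value of $m\varepsilon^3$ is located only within the factor $J(J-1)/(J-2)^2$, and Theorem 4 contains no converse for $J=2$. It also does not cover limits of $\gamma$ that are integers or are smaller than 2.

## Appendix

**Notation.** The positive constants $c,C$ may change between occurrences. In statements about sequences, they do not depend on the position in the sequence. We use $d_{\mathrm{TV}}(P,Q)=\sup_A|P(A)-Q(A)|$ and the Hellinger distance $H$, where $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The total variation distance between $N$-fold products is at most $\sqrt N H$.

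For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. If $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, the classical inequalities of A. and V. Markov give
$$\max_{[-1,1]}|p'|\le d^2,\qquad |p^{(j)}(0)|\le d^j,\qquad\text{and hence}\quad\|p\|_1\le e^d.\tag{5}$$

Let $\Lambda$ be analytic near zero and real on the real axis, with $\Lambda(0)=0$. For $s>0$, define a linear functional on polynomials by
$$\mathcal L(x^j)=s^{-j}\frac{d^j}{du^j}e^{s\Lambda(u)}\Big|_{u=0}.$$
Formally, $\mathcal L(e^{sux})=e^{s\Lambda(u)}$. For $\Lambda=\Lambda_0$, where $\Lambda_0(u)=u^2/2+u^3/6$, we have $\mathcal L(x^j)=s^{-j/2}\mu_j(s)$. We write $\Lambda\to\Lambda_0$ if, along a sequence, every compact subset of $\mathbb C$ eventually lies in the domain of $\Lambda$ and the convergence is uniform on it.

**Proof of Theorem 1:** Take independent unit-rate Poisson processes, one for each cell and independent of $(K,\Pi)$, and let $G_{ij}$ be their $r$th points. Condition on $(K,\Pi)$ and divide the points of process $(i,j)$ by $\Pi_{ij}$. The superposition over $j$ is a unit-rate Poisson process whose points carry i.i.d. class labels with distribution $\Pi_i$, independent of their positions.

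Let $S_i$ be its $(K_i+1)$th point, and let $X_{ij}$ count the points with label $j$ in $(0,S_i)$. Then $X_i$ is multinomial and is independent of $S_i\sim\mathrm{Gamma}(K_i+1,1)$. Given $(X_i,S_i)$, the points of the different classes in $(0,S_i)$ form independent uniform samples of sizes $X_{ij}$. We have $X_{ij}\ge r$ exactly when $G_{ij}/\Pi_{ij}<S_i$. In that case $B_{ij}=G_{ij}/(\Pi_{ij}S_i)$ is the $r$th of $X_{ij}$ uniform order statistics, so it has the required beta distribution. ∎

The next lemma is the analytic core of the paper.

**Lemma 1.** *Let $s\to\infty$ and $\Lambda\to\Lambda_0$. Fix $t\in(0,1)$ and put $t_*=\pi^2/48$. Eventually the following hold.*

*(a) If $t<t_*$, then $\mathcal L(p)>0$ for every non-zero polynomial $p$ of degree at most $ts$ that is non-negative on $[-1,1]$.*

*(b) If $t>t_*$, there is a square $p$ of a real polynomial with $\deg p\le ts$, $\|p\|_1\le e^{Cs}$ and $\mathcal L(p)\le-1$.*

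**Proof:** Let $A=40$, let $R\ge10$ be a sufficiently large constant, and define the real function
$$f(x)=\frac{s}{2\pi i}\int_{-iR}^{iR}e^{s\{\Lambda(u)-ux\}}\,du,\qquad|x|\le A.$$

*Step 1: $f$ represents $\mathcal L$.* Let $\Gamma_v$ be the polygonal path through $-iR$, $v-iR$, $v+iR$ and $iR$. We use throughout the identity
$$\operatorname{Re}\Lambda_0(v+iy)=\Lambda_0(v)-(1+v)y^2/2.\tag{6}$$
For complex $|z|\le1/4$,
$$\int_{-A}^Ae^{szx}f(x)\,dx=\frac1{2\pi i}\int_{\Gamma_{1/2}}e^{s\Lambda(u)}\,\frac{e^{sA(u-z)}-e^{-sA(u-z)}}{u-z}\,du.$$
In the term containing $e^{sA(u-z)}$, move the path to $\Gamma_{-1/2}$. This produces the residue $e^{s\Lambda(z)}$. By (6), both remaining integrals are $O(e^{-9s})$.

Cauchy's estimate, with $j!(4/s)^j\le4^s$, now gives $|\mathcal L(x^j)-\int_{-A}^Ax^jf|\le e^{-6s}$ for $j\le s$. By (5),
$$\Big|\mathcal L(p)-\int_{-A}^Apf\Big|\le e^{-2s}\qquad\text{if }\deg p\le s\text{ and }\max_{[-1,1]}|p|\le e^{3s}.\tag{7}$$

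*Step 2: the size and sign of $f$.* Define the convex function $U$ by
$$U(0)=0,\qquad U'(x)=\sqrt{(1+2x)_+}-1,$$
and put $x_0=-1/2$. For $v=U'(x)$ we have $\Lambda_0(v)-vx=-U(x)$. Also,
$$U(x_0+h)=1/6-h+O(h_+^{3/2}).\tag{8}$$

Integrate along $\Gamma_v$. By (6), the real part of $\Lambda_0(u)-ux$ is at most $-U(x)$ on the vertical segment. On the horizontal segments it is at most $-U(x)-(1+\operatorname{Re}u)$, provided $R$ is large. Hence
$$|f|\le e^{-sU+o(s)}\qquad\text{uniformly on }[-A,A].\tag{9}$$
For $x$ in a compact subset of $(x_0,A]$, the function $\Lambda(u)-ux$ has a real saddle point tending to $U'(x)$, at which $\Lambda''$ is positive and bounded away from zero. Laplace's method on the vertical segment through this point gives
$$f=e^{-sU+o(s)}>0\qquad\text{uniformly on compact subsets of }(x_0,A].\tag{10}$$

Near $x_0$ we need more detail. Let $u_s\to-1$ be the real zero of $\Lambda''$ near $-1$, and let $x_s=\Lambda'(u_s)\to x_0$. Uniformly for bounded $z$,
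$$\Lambda(u_s+z)=\Lambda(u_s)+x_sz+\{1/6+o(1)\}z^3.$$
Define $\tilde f(x_0+h)=f(x_s+h/|u_s|)$. This affine change of variable tends to the identity, so (9) also holds for $\tilde f$ on its domain.

Integrate along the two segments $u_s+ye^{\pm i\pi/3}$, $0\le y\le2$, joined to $\pm iR$ by straight lines. On the joining lines the real part of $\Lambda(u)-ux$ is at most $-3/2+o(1)$, so their contribution is exponentially negligible. On the two segments, $z^3=-y^3$. Using (8), we obtain for $h$ in a fixed neighbourhood of zero
$$\tilde f(x_0+h)\,e^{sU(x_0+h)}=E_s\,g_s(h),\qquad|g_s(h)|\le Ce^{Cs|h|^{3/2}},\tag{11}$$
where $E_s=s^{2/3}\exp[s\{\Lambda(u_s)-u_sx_s+1/6\}]=e^{o(s)}$. The bound on $g_s$ follows from
$$s^{1/3}\int_0^\infty e^{-sy^3/7+s|h|y}\,dy\le Ce^{Cs|h|^{3/2}}.$$
Rescaling $z$ by $s^{-1/3}$ and using dominated convergence, we also obtain
$$g_s(s^{-2/3}y)\to2^{1/3}\mathrm{Ai}(2^{1/3}y)\qquad\text{locally uniformly for }y\le0,\tag{12}$$
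where $\mathrm{Ai}$ is the Airy function.

*Step 3: weighted polynomials.* Let $w=e^{-U/t}$. Since $U$ is convex, the equilibrium measure of this weight is supported on an interval $[a_t,b_t]$. We use three published facts.

1. If $x$ has the arcsine distribution on $[a_t,b_t]$, then $\mathrm E\,U'(x)=0$ and $\mathrm E\{xU'(x)\}=t$ (Saff and Totik, 1997, Theorems IV.1.10 and IV.1.11).
2. If $\deg p\le d$ and $|p|w^d\le1$ on $[a_t,b_t]$, then $|p|w^d\le1$ on $\mathbb R$. Outside any fixed neighbourhood of the interval, $|p|w^d\le e^{-cd}$ (ibid., Theorems I.1.3 and III.2.1). Here $c>0$ because the equilibrium potential plus $U/t$ is minimal on the interval and strictly convex on each side of it.
3. Every continuous function that vanishes outside $[a_t,b_t]$ is the uniform limit on $\mathbb R$ of a sequence $w^dP_d$ with $\deg P_d\le d$ (Totik, 2000).

An interval satisfying $\mathrm E\,U'(x)=0$ contains zero in its interior, and this expectation is then strictly increasing in each endpoint. Such intervals are therefore strictly nested.

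Represent the arcsine variables of two such intervals as $x_l=v_l+\rho_l\cos\phi$, with a common uniform angle, and let $t_l=\mathrm E\{x_lU'(x_l)\}>0$. Then
$$0\le\mathrm E\big[(x_1-x_2)\{U'(x_1)-U'(x_2)\}\big]=(\rho_1-\rho_2)(t_1/\rho_1-t_2/\rho_2).$$
Thus the larger interval has the larger value of $t$.

For the interval with left endpoint $x_0$, write $1+2x=v^2\sin^2\phi$ with $\phi$ uniform on $(0,\pi/2)$. Then $U'(x)=v\sin\phi-1$, so $v=\pi/2$ and
$$\mathrm E\{xU'(x)\}=\frac{v^2}2\Big(\frac{4v}{3\pi}-\frac12\Big)=\frac{\pi^2}{48}.$$
Its right endpoint is $\pi^2/8-1/2<1$. Consequently $[a_t,b_t]\subset(x_0,1)$ when $t<t_*$, and $a_t<x_0<b_t$ when $t>t_*$.

*Step 4: proof of (a).* Put $d=\lceil ts\rceil$, so that $w^d$ is within constant factors of $e^{-sU}$ on $[-A,A]$. Scale $p$ so that the maximum of $pw^d$ on $[a_t,b_t]$ is 1, attained at $x^*$. Choose a compact neighbourhood $I\subset(x_0,1)$ of this interval. By Fact 2 and (9), the integral of $|pf|$ over $[-A,A]\setminus I$ is at most $e^{-cs}$.

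On $I$ we have $pf\ge0$, by (10). Within distance $1/s$ of $x^*$, Fact 2 gives $|p|\le Cp(x^*)$. Hence, by (5), $p\ge p(x^*)/2$ on an interval of length $cs^{-3}$ about $x^*$. By (10), $\int_Ipf\ge e^{-o(s)}$. These estimates are uniform in $p$, and (7) applies by Fact 2. Thus $\mathcal L(p)>0$.

*Step 5: proof of (b).* Choose $t'\in(t_*,t)$. Apply Fact 3, with $t'$ in place of $t$, to a function that equals 1 near $x_0$. This gives real polynomials $P$ of degree at most $\lceil t's/2\rceil$ such that $P^2e^{-sU}\le C$ on $[-2A,2A]$ and $P^2e^{-sU}\ge c$ near $x_0$.

By Ivanov and Totik (1990), for every $d$ there is a real polynomial $q$ of degree at most $d$ with
$$q(0)=1,\qquad|q(x)|\le C\exp(-cd|x|^{5/4})\quad\text{on }[-1,1],$$
where the constants are absolute. Take $d=\lfloor(t-t')s/4\rfloor$. Choose an interval $[y_0-\eta,y_0+\eta]\subset(-\infty,0)$ on which $\mathrm{Ai}(2^{1/3}y)<0$. Put $x_1=x_0+s^{-2/3}y_0$ and
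$$\tilde p(x)=P(x)^2\,q\big((x-x_1)/(4A)\big)^2.$$
Its degree is eventually at most $ts$. We split $\int\tilde p\tilde f$ according to $h=x-x_1$.

- For $|h|\le\eta s^{-2/3}$, the integrand is non-positive by (12). By (5), the factor $q$ is at least $1/2$ for $|h|\le cs^{-2}$. This part is therefore at most $-cE_ss^{-2}$.
- For $\eta s^{-2/3}<|h|\le h_0$, (11) bounds the integrand by $CE_s\exp(Cs|h|^{3/2}-cs|h|^{5/4})$. If the constant $h_0$ is small, this is at most $CE_s\exp(-cs^{1/6})$.
- For $|h|>h_0$, the integrand is at most $e^{-cs}$ by (9).

Since $E_s=e^{o(s)}$, the integral is at most $-e^{-o(s)}$. Undo the affine change of variable of Step 2 to obtain a square $p$ with $\int pf\le-e^{-o(s)}$. As $U\le2$ on $[-2,2]$, (7) applies to $p$. Thus $\mathcal L(p)\le-e^{-o(s)}$ and $\|p\|_1\le e^{4s}$. The polynomial $e^sp$ has the required properties. ∎

**Proof of Proposition 1:** After rescaling the variable, $\mathbf H_k(s)$ is the matrix of the form $P\mapsto\mathcal L_v(P^2)$, $\deg P\le k$. Here $\mathcal L_v$ has formal cumulants $0,v,1,0,\ldots$ and $v=s^{1/3}$. For $v'>v$ and standard normal $Z$,
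$$\mathcal L_{v'}(P^2)=\mathrm E\,\mathcal L_v\big\{P(\cdot+\sqrt{v'-v}\,Z)^2\big\}.$$
Suppose the form is positive semidefinite at $v$. If the right side vanished for some $P\ne0$, all translates of $P$ would lie in its null space. Their span contains the constants, which contradicts $\mathcal L_v(1)=1$. Hence the form is positive definite at every $v'>v$.

As $s\to\infty$, $\mathbf H_k(s)$ tends to the positive definite moment matrix of the normal distribution. Direct calculation gives
$$\det\mathbf H_2(s)=2-1/s,\qquad\det\mathbf H_3(s)=3(4-8/s-3/s^2).$$
These facts and continuity prove all assertions except the limit. The limit follows from Lemma 1 with $\Lambda=\Lambda_0$ and $s$ proportional to $k$, since $2/t_*=96/\pi^2$. ∎

In the remaining lemmas, $k\ge2$ is either constant or tends to infinity. Note that $s_k\asymp k$.

**Lemma 2.** *Let $\Lambda\to\Lambda_0$ and $s/s_k\to\lambda\in(0,\infty)$. Eventually the following hold.*

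*(a) If $\lambda>1$, the Gauss quadrature distribution with moments $\mathcal L(x^j)$, $j\le2k+1$, exists and is supported in $[-C,C]$.*

*(b) If $\lambda<1$, there is a polynomial $p\ge0$ on $\mathbb R$ with $\deg p\le2k$, $\|p\|_1\le C^k$ and $\mathcal L(p)\le-1$.*

**Proof:** The quadrature exists whenever $\mathcal L(P^2)$ is positive definite on polynomials of degree at most $k$. Its atoms are the eigenvalues of the form $\mathcal L(xP^2)$ relative to $\mathcal L(P^2)$. For constant $k$, both forms converge, and both assertions follow from Proposition 1.

For $k\to\infty$, we have $2k/s\to t_*/\lambda$. Part (b) then follows from Lemma 1(b). For part (a), apply Lemma 1(a) to $P^2$ and $(1\pm x)P^2$, which places the atoms in $(-1,1)$. ∎

**Lemma 3.** *Let $\varepsilon\to0$, $\tau^2=(1+\varepsilon)/r$ and $r\varepsilon^3/s_k\to\lambda\in(1,\infty)$. Eventually the quadrature noise $W$ of order $k$ exists, and*
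$$H\big(W-\log G,\ \mathcal N(0,\tau^2)\big)\le\varepsilon^{(k+1)(1-o(1))}.$$

**Proof:** Put $s=r\varepsilon^3$, $v=1+\varepsilon$ and $L=k\log(1/\varepsilon)$. Then $L\to\infty$ and $L=o(r)$. For complex $|\theta|\le\sqrt r/2$, the variable $\zeta=\sqrt r\{\log G-\psi(r)\}$ has cumulant generating function
$$\kappa(\theta)=\log\frac{\Gamma(r+\theta\sqrt r)}{\Gamma(r)}-\theta\sqrt r\,\psi(r)=\frac{\theta^2}2-\frac{\theta^3}{6\sqrt r}+O\Big(\frac{|\theta|^2+|\theta|^4}r\Big).$$
Substitute $\theta=u\sqrt{s/\varepsilon}$ and define $s\Lambda(u)=v\theta^2/2-\kappa(\theta)$. Then $\Lambda\to\Lambda_0$.

Let $\xi$ have the distribution in Lemma 2(a), independently of $G$. The quadrature noise is $W=\psi(r)-\varepsilon^2\xi$. We have $W-\log G=-\eta/\sqrt r$, where $\eta=\zeta+\sqrt{s\varepsilon}\,\xi$. It remains to compare $\eta$ with $\mathcal N(0,v)$.

Let $\Phi(\theta)=\mathrm Ee^{\theta\eta}$. As a function of $u$,
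$$\Phi(\theta)e^{-v\theta^2/2}-1=e^{-s\Lambda(u)}\,\mathrm Ee^{su\xi}-1$$
has a zero of order at least $2k+2$ at the origin and is bounded by $C^k$ on the unit disc. By the Schwarz lemma,
$$\big|\Phi(\theta)e^{-v\theta^2/2}-1\big|\le\beta:=\{C\varepsilon\log(1/\varepsilon)\}^{k+1}\qquad\text{for }|\theta|\le20\sqrt L.\tag{13}$$

For $|y|\le4\sqrt L$ and $a=y/v$, the density of $\eta$ at $y$ is
$$\frac1{2\pi}\int_{\mathbb R}\Phi(a+it)\,e^{-(a+it)y}\,dt.$$
On $|t|\le16\sqrt L$ we use (13). For the remaining range we use the product formula
$$\left|\frac{\Gamma(b+iz)}{\Gamma(b)}\right|^2=\prod_{j\ge0}\Big\{1+\frac{z^2}{(b+j)^2}\Big\}^{-1}$$
with $b=r+a\sqrt r\sim r$ and $z=t\sqrt r$. Keeping the first $\lceil r/2\rceil$ factors gives
$$|\Phi(a+it)|\le\Phi(a)\{1+t^2/(4r)\}^{-r/4}.$$
The integral of the last factor over $|t|>16\sqrt L$ is $O(e^{-6L})$, because $L=o(r)$. Also, $\Phi(a)e^{-ay}\le2e^{-y^2/(2v)}$ by (13).

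The ratio of the density of $\eta$ to that of $\mathcal N(0,v)$ is therefore $1+O(\beta+e^{-6L})$ on $|y|\le4\sqrt L$. By (13) and Chernoff's bound, both distributions have mass $O(e^{-6L})$ outside this interval. Since $\beta^2\ge e^{-3L}$, we obtain $H=O(\beta)$. ∎

**Proof of Theorem 2:** There are $\varepsilon_0\in(0,1)$ and $C_0$ such that $H\le e^{-r\varepsilon^3}$ can be achieved whenever $\varepsilon\le\varepsilon_0$ and $r\varepsilon^3\ge C_0$. Otherwise there would be a sequence of exceptions with $\varepsilon\to0$ and $r\varepsilon^3\to\infty$. This would contradict Lemma 3 with $k=\lfloor r\varepsilon^3/12\rfloor$, for which $\lambda=\pi^2/8>1$.

For $\varepsilon>\varepsilon_0$, use the noise for $\varepsilon_0$ and add an independent normal variable. Bounded values of $r\varepsilon^3$ are covered by enlarging $C$. Thus $H\le Ce^{-cr\varepsilon^3}$ in all cases.

By Theorem 1, the errors $W_{ij}-\log G_{ij}$ are i.i.d. and independent of $(K,\Pi)$. A maximal coupling of this array with $(\tau Z_{ij})$, made independently of $(K,\Pi)$, proves the claim. ∎

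**Proof of Corollary 1:** Condition on $(\mathcal C,K,\Pi)$. If $K_i\Pi_{ij}\ge m$, Chernoff's bound gives $\mathrm P(X_{ij}<r)\le e^{-m/8}$. Apply a union bound and Theorem 2, and note that $\mathbf V^TZ_i\sim\mathcal N(0,\mathbf I)$. ∎

The converse results rest on the following reduction to a single binomial variable.

**Lemma 4.** *Let $2\le b\le J$ and $K_0,K_1\ge1$ be integers. Let $\mathcal P\subset(0,1)$ satisfy*
$$(K_1b/J)\min\{p,\ (1-p)/(b-1)\}\ge m\qquad\text{for all }p\in\mathcal P.$$
*Let $\delta$ be the infimum, over randomised transformations of a $\mathrm{Bin}(K_0,p)$ variable, of the supremum over $p\in\mathcal P$ of the total variation distance from $\mathcal N(\operatorname{logit}p,\ \tau^2b/(b-1))$. Then*
$$\Delta\ge1-3\exp\{-N\delta^2/(64b)\}-N\,\mathrm P\{\mathrm{Bin}(K_1,b/J)>K_0\}.$$

**Proof:** We may assume $\delta>0$. Give every sample the total count $K_1$, and form $\lfloor J/b\rfloor$ blocks of $b$ classes in each sample. There are $n_0\ge N/(2b)$ blocks in all. Each leftover class has probability $1/J$. Block $l$ has probability $b/J$, of which its first class receives the fraction $p_l\in\mathcal P$, while the other classes share the rest equally. All expected counts are then at least $m$.

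The table can be simulated from independent $\mathrm{Bin}(K_0,p_l)$ variables without knowing the $p_l$. First draw the block totals and the leftover counts, whose distribution is known. Next subsample each binomial without replacement down to its block total. Finally, allocate the failures uniformly to the other $b-1$ classes. This breaks down only if some block total exceeds $K_0$, which accounts for the last term in the bound.

Under the target distribution, contrast the first log-part of each block with the mean of its other log-parts, and subtract $\log(b-1)$. These affine functions of the ilr coordinates are independent $\mathcal N(\operatorname{logit}p_l,\tau^2b/(b-1))$ variables. It therefore suffices to show that any transformation from the $n_0$ binomials to these normals has worst-case error at least $1-3e^{-n_0\delta^2/32}$.

Le Cam's randomisation criterion (Le Cam, 1964; Torgersen, 1991, Chapter 6) states that $\delta$ is the supremum of the binomial Bayes risk minus the normal Bayes risk. The supremum is over finitely supported priors, finite decision spaces and losses in $[0,1]$. Choose such a problem with Bayes risks $R_B>R_G+\delta/2$, and draw the $p_l$ independently from its prior.

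Apply the normal Bayes rule to each of the normal variables. By Hoeffding's inequality, the average loss is at most $R_G+\delta/4$, except with probability $e^{-n_0\delta^2/8}$.

Now consider any joint decisions based on the binomials. Given the data and the auxiliary randomness, the $p_l$ remain independent. The conditional mean of the $l$th loss is at least the minimal posterior risk for the $l$th binomial. These minimal risks are i.i.d. with mean $R_B$. Two applications of Hoeffding's inequality, each with deviation $\delta/8$, show that the average loss is at least $R_B-\delta/4$, except with probability $2e^{-n_0\delta^2/32}$.

Since $R_B-\delta/4>R_G+\delta/4$, the total variation error, averaged over the prior, is at least $1-3e^{-n_0\delta^2/32}$. ∎

**Proof of Theorem 3:** Part (i) follows from Corollary 1. For part (ii), monotonicity allows us to take $\tau=N^{1/4}$. Use Lemma 4 with $b=2$, $\mathcal P=[1/4,3/4]$, $K_1=\lceil2Jm\rceil$ and $K_0=\lfloor c_1\log N\rfloor$, where $c_1$ is chosen below.

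Write $q=2p-1$ and $B=\tanh(\tau Z/\sqrt2)$. For $Y=\operatorname{logit}p+\sqrt2\,\tau Z$, put
$$F(q)=\mathrm E\frac1{1+e^Y}=\mathrm E\frac{(1-q)(1-B)}{2(1+qB)}.$$
For $j\ge1$,
$$F^{(j)}(q)=(-1)^jj!\,\mathrm E\frac{(1-B^2)B^{j-1}}{2(1+qB)^{j+1}}.$$
Take $j\in\{K_0+1,K_0+2\}$ odd. The last integrand is then non-negative, and $\mathrm P(1/2\le B\le3/4)\ge c/\tau$. Hence $-F^{(j)}\ge j!\,c^j/\tau$ on $[-1/2,1/2]$. The $j$th difference of $F$ with step $1/j$ over this interval is thus at least $c^j/\tau$ in absolute value.

For any transformation of the binomial, the corresponding expectation is a polynomial in $q$ of degree at most $K_0$. Its $j$th difference is zero. Therefore $2^j\delta\ge c^j/\tau$. For small enough $c_1$ this gives $\delta\ge cN^{-3/8}$, so $N\delta^2\to\infty$.

Finally, a block total has mean at most $5m$, and so it exceeds $K_0$ with probability at most $(5em/K_0)^{K_0}$. This is at most $N^{-2}$ if $m\le c\log N$ with $c$ small enough. ∎

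**Lemma 5.** *Fix $b\ge3$. Put $\sigma^2=K_0(b-1)/b^2$ and $g=(1-2/b)/\sigma$, and define $p_\theta$ by $\operatorname{logit}p_\theta=\operatorname{logit}(1/b)+\theta/\sigma$. Let $\varepsilon\to0$, $s=\varepsilon^3/g^2$ and $s/s_k\to\lambda\in(0,1)$. Suppose a transformation of $\mathrm{Bin}(K_0,p_\theta)$ is within total variation distance $\delta$ of $\mathcal N(\theta,1/(1-\varepsilon))$ for all $|\theta|\le\sqrt k$. Then $\delta\ge\varepsilon^{k(1+o(1))}$.*

**Proof:** Put $\rho=1-\varepsilon$ and $L=k\log(1/\varepsilon)$, so that $L=o(K_0)$. Let $\zeta$ be the binomial variable, standardised under $\theta=0$. Its cumulant generating function under $\theta=0$ satisfies
$$\kappa(\theta)=\theta^2/2+g\theta^3/6+O(|\theta|^4/K_0)\qquad\text{for complex }|\theta|\le c\sigma.$$
The likelihood ratio of $\theta$ to 0 is $e^{\theta\zeta-\kappa(\theta)}$.

Let $Y$ be $\rho$ times the output of the transformation. Its target is $Q_\theta=\mathcal N(\rho\theta,\rho)$, whose likelihood ratio is $e^{\theta y-\rho\theta^2/2}$. With $q=Q_0([-1,1])$, define
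$$D(\theta)=q^{-1}\,\mathrm E_0\big\{e^{\theta(\zeta-Y)};\ |Y|\le1\big\}-e^{\kappa(\theta)-\rho\theta^2/2}.$$
For real $\theta$, the quantity $qe^{-\kappa(\theta)}D(\theta)$ is the difference between the expectations of $e^{-\theta y}\mathbb I(|y|\le1)$ under the distribution of $Y$ and under $Q_\theta$. Hence $|D|\le C^k\delta$ on $[-\sqrt k,\sqrt k]$.

On the complex disc $|\theta|\le\sqrt L$ we have $|D|\le e^{CL}$. The Taylor polynomial of degree $d=\lceil L\rceil$ therefore approximates $D$ on $[-\sqrt k,\sqrt k]$ to within $2e^{CL}(k/L)^{L/2}$, which is eventually at most $e^{-2L}$. Applying (5) to this polynomial gives
$$|D^{(j)}(0)|\le(C^k\delta+e^{-2L})\,(d/\sqrt k)^j,\qquad j\le2k.$$

Substitute $\theta=u\sqrt{s/\varepsilon}$ and define $s\Lambda(u)=\kappa(\theta)-\rho\theta^2/2$. Then $\Lambda\to\Lambda_0$. Let $\nu$ be the positive measure given by
$$\nu(E)=q^{-1}\,\mathrm P_0\big\{(\zeta-Y)/\sqrt{s\varepsilon}\in E,\ |Y|\le1\big\}.$$
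Then $\int x^j\,d\nu-\mathcal L(x^j)=(s\varepsilon)^{-j/2}D^{(j)}(0)$. For the non-negative polynomial $p$ of Lemma 2(b), it follows that
$$1\le\int p\,d\nu-\mathcal L(p)\le(C^k\delta+\varepsilon^{2k})\Big\{\frac{C\log^2(1/\varepsilon)}{\varepsilon}\Big\}^k.$$
The contribution of $\varepsilon^{2k}$ tends to zero, and the claim follows. ∎

**Proof of Theorem 4:** Since $m\varepsilon^3\asymp k\asymp\gamma$, we have $\varepsilon\to0$ and $3\log(1/\varepsilon)\sim\log(m/\log N)$. Therefore
$$N=\varepsilon^{-2\gamma(1+o(1))}.\tag{14}$$
Put $\omega=\varepsilon^{5/4}$. Then $\omega=o(\varepsilon)$, $\sqrt{k/m}=o(\omega)$ and $m\omega^2/\log N\to\infty$.

(i) Take $r=\lfloor m(1-\omega)\rfloor$. The probability that some count is below $r$ is at most $Ne^{-m\omega^2/2}$, which tends to zero. We have $\tau^2=(1+\varepsilon')/r$ with $\varepsilon'\sim\varepsilon$.

If $\gamma$ has a finite limit, use the quadrature noise of order $k$. Lemma 3 and (14) give
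$$\sqrt N H\le\varepsilon^{k+1-\gamma+o(1)}\to0.$$
If $\gamma\to\infty$, use the order $k'=\lceil\lambda^{1/2}k\rceil$. Then $r\varepsilon'^3/s_{k'}$ and $k'/\gamma$ both tend to $\lambda^{1/2}>1$, and again $\sqrt NH\to0$. In both cases Theorem 1 gives $\Delta\to0$.

(ii) Choose a fixed $b\ge3$, eventually at most $J$, such that
$$\lambda'=\lambda\,\frac{b(b-1)}{(b-2)^2}<1.$$
Apply Lemma 4 with
$$K_1=\lceil Jm(1+\omega)\rceil,\qquad K_0=\lceil bm(1+2\omega)\rceil,\qquad\mathcal P=\{p_\theta:|\theta|\le\sqrt k\},$$
where $p_\theta$ is as in Lemma 5. Both $bp_\theta$ and $b(1-p_\theta)/(b-1)$ equal $1+O(\sqrt{k/m})$, so the condition on $\mathcal P$ holds. By Chernoff's bound, the last term in Lemma 4 is at most $Ne^{-cm\omega^2}$, which tends to zero.

On the scale of $\theta$, the target variance is
$$\frac{\sigma^2\tau^2b}{b-1}=\frac{K_0\tau^2}{b}=\frac1{1-\varepsilon'},\qquad\text{where }\varepsilon'\sim\varepsilon.$$
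Moreover $g^2\sim(b-2)^2/\{b(b-1)m\}$, so $\varepsilon'^3/(g^2s_k)\to\lambda'$.

If $\gamma$ has a finite limit, Lemma 5 and (14) give
$$N\delta^2\ge\varepsilon^{2k-2\gamma+o(1)}\to\infty.$$
If $\gamma\to\infty$, apply Lemma 5 with $k'=\lfloor\lambda'^{1/2}k\rfloor\le k$. Then $\varepsilon'^3/(g^2s_{k'})$ and $k'/\gamma$ both tend to $\lambda'^{1/2}<1$, and again $N\delta^2\to\infty$. In both cases Lemma 4 gives $\Delta\to1$. ∎
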